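# The VC Dimension of Logistic Bayesian Networks on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the conditional probabilities of a Bayesian network are given by tables, the VC dimension of the induced classifiers equals the number of parameters up to a factor of 2, whatever the graph. We ask for which graphs the parameter count remains the right measure when the conditional probabilities are logistic. Consider a graph with $n$ nodes, $W$ edges, and in-degrees $m_i$. We show that node $i$ contributes at least a constant times $m_i\min\{m_i,\log(2W/m_i)\}$ to the VC dimension, provided that none of its parents has more than $2^{(1-\delta)m_i}$ children. Here $\delta>0$ is any fixed number, and the statement fails for $\delta=0$. It follows that the VC dimension is $\Theta(W\log n)$ for every graph with at least $n^{1+\varepsilon}$ edges. In particular, it is $\Theta(n^2\log n)$ for the logistic autoregressive network. For complete bipartite graphs we locate the transition from order $W$ to order $W\log n$. For shattering with a constant margin, the sum of the above contributions is also an upper bound, apart from a constant factor and a term of order $W\log\log n$. The construction further yields threshold networks with one hidden layer and Boolean inputs that have VC dimension $\Theta(W\log W)$.

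**Keywords:** Bayesian network, logistic autoregressive network, VC dimension, sample complexity, threshold network

## 1 Introduction

A Bayesian network describes a distribution by giving, for every variable, its conditional probability given its parents. Since a table for $m$ parents has $2^m$ entries, it is often replaced by a logistic function with one weight per edge (Neal, 1992; Frey, 1998). Two distributions on the same graph define a classifier, which assigns to an instance the label under which it is more likely. The number of examples needed to train such classifiers is governed by their Vapnik-Chervonenkis (VC) dimension.

Nakamura et al. (2005) showed that for full or reduced tables this dimension lies between the number of parameters and twice that number. Thus every node contributes its own parameters, and the rest of the graph hardly matters. In the logistic case they considered the fully connected graph on $n$ nodes, known as the logistic autoregressive network, and placed its VC dimension between $n(n-1)/2$ and $O(n^6)$.

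In this article, we ask how the VC dimension of a logistic network depends on its graph. Is it again proportional to the number of parameters, that is, to the number $W$ of edges? If not, which properties of the graph decide? The answer involves the quantities

$$\varphi_i=m_i\cdot\min\left\{m_i,\ \log\frac{2W}{m_i}\right\},$$

where $m_i$ is the number of parents of node $i$. Our main result is a lower bound of order $\sum_i\varphi_i$. The sum extends over the nodes whose parents have at most $2^{(1-\delta)m_i}$ children each. Nothing else is assumed about the way the parent sets overlap. So a node with $m$ weights can contribute order $m^2$ when it is part of a large network.

We compare this with two kinds of upper bounds. The bound $O(W\log n)$ holds for all graphs. It settles the order of the VC dimension for every graph with at least $n^{1+\varepsilon}$ edges, including the logistic autoregressive network, and for logistic Markov chains of order at least $\log n$. For the remaining graphs we prove upper bounds under the requirement that the log-likelihood ratio stays away from zero on the shattered set. Without this requirement, a gap of at most a logarithmic factor remains. We also determine the order of the VC dimension when $k\le n/2$ nodes are the parents of all others. This example shows that the condition on the number of children cannot be dropped.

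The extra factor comes from the normalizing terms of the logistic functions, which together act like a hidden layer of a neural network. For threshold networks with $W$ weights, the upper bound $O(W\log W)$ is classical (Baum and Haussler, 1989). It is attained with two hidden layers on Boolean inputs (Maass, 1994) and with one hidden layer on real inputs (Sakurai, 1993). Later lower bounds, for unions of halfspaces (Csikós et al., 2019) and for piecewise linear networks (Bartlett et al., 2019), also rely on real inputs or on additional layers. Neither is available here, and the wiring is prescribed. We know of no earlier bound $\Omega(W\log W)$ for one hidden layer on Boolean inputs, even with freely chosen wiring. The autoregressive models of Doron-Arad et al. (2026) iterate a single weight vector and are different from those studied here.

Several ingredients are borrowed. Splitting the domain into parts that are served by different weights of the same units goes back to Maass (1994) and Sakurai (1993). Eisenstat and Angluin (2007) showed that unions of many small sets can gain a logarithmic factor. The use of Hamming spheres in Section 4.2 follows Lupanov (1958). The upper bounds use the substitution of Bartlett and Williamson (1996) and the counting scheme of Bartlett et al. (1998).

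Section 2 contains the definitions, and Section 3 the upper bounds. The lower bounds are proved in Section 4 and applied in Section 5. Section 6 lists what remains open.

## 2 Preliminaries

Section 2.1 collects the standard tools, and Section 2.2 defines the networks. We write $\log$ for the binary and $\ln$ for the natural logarithm. The expression $[C]$ is 1 if condition $C$ holds and 0 otherwise.

### 2.1 VC Dimension, Counting, and Concentration

A class of $\pm1$-valued functions *shatters* a finite set $S$ if it induces all $2^{|S|}$ labelings of $S$. Its *VC dimension* is the largest size of a shattered set. Families of sets are identified with their indicator functions. We put $\mathrm{sign}(z)=1$ for $z\ge0$ and $\mathrm{sign}(z)=-1$ otherwise.

By Sauer's lemma, a class of VC dimension $V\ge1$ induces at most $(eM/V)^V$ labelings on $M\ge V$ points. The following bound goes back to Warren (1968). For both results see Anthony and Bartlett (1999, Theorems 3.7 and 8.3).

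**Lemma 1.** *Let $f_1,\dots,f_M$ be real polynomials of degree at most $r\ge1$ in $p\le M$ variables. Then $(\mathrm{sign}\,f_1,\dots,\mathrm{sign}\,f_M)$ takes at most $2(2eMr/p)^p$ values.*

We use two tail bounds (see McDiarmid, 1989).

- *Chernoff's bound.* If independent variables with values in $[0,\theta]$ have total mean at most $\mu<t$, then their sum is at least $t$ with probability at most $(e\mu/t)^{t/\theta}$.
- *Bounded differences.* If a function of $N$ independent variables changes by at most 1 when one variable is changed, then it falls below its mean by $t$ or more with probability at most $e^{-2t^2/N}$.

### 2.2 Logistic Bayesian Networks

Let $G$ be a directed acyclic graph on the nodes $1,\dots,n$ with $W\ge1$ edges. Node $i$ carries a variable $x_i\in\{0,1\}$ and has a set $P_i$ of $m_i$ parents. For a weight vector $w_i=(w_{i,j})_{j\in P_i}$ we write $w_i^\top x=\sum_{j\in P_i}w_{i,j}x_j$.

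**Definition 1.** *The* logistic network on $G$ *consists of the distributions on $\{0,1\}^n$ of the form*

$$P(x)=\prod_{i=1}^n\frac{\exp(x_i\,w_i^\top x)}{1+\exp(w_i^\top x)}$$

*with real weights. Its concepts are the functions $\mathrm{sign}(\ln(P(x)/Q(x)))$, where $P$ and $Q$ are two such distributions. The VC dimension of this concept class is denoted by $\mathrm{VCdim}(G)$.*

The choice $P_i=\{1,\dots,i-1\}$ gives the logistic autoregressive network $\mathcal N_\sigma$. Let $\zeta(z)=\ln(1+e^z)$. If $P$ has weights $w_i$ and $Q$ has weights $w_i'$, then

$$\ln\frac{P(x)}{Q(x)}=\sum_{i=1}^n\Big(x_i(w_i-w_i')^\top x+\zeta(w_i'^\top x)-\zeta(w_i^\top x)\Big).\tag{1}$$

Nodes without parents contribute zero. With $z_+=\max\{z,0\}$ we have

$$0<\zeta(z)-z_+=\ln(1+e^{-|z|})\le\min\{\ln2,\ e^{-|z|}\}.\tag{2}$$

**Definition 2.** *For $0<\gamma\le1$, let $\mathrm{VCdim}_\gamma(G)$ be the largest size of a set $S$ such that for every labeling $b:S\to\{-1,1\}$ there are $P,Q$ with $b(x)\ln(P(x)/Q(x))\ge\gamma$ for all $x\in S$.*

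Clearly, $\mathrm{VCdim}_1(G)\le\mathrm{VCdim}_\gamma(G)\le\mathrm{VCdim}(G)$. All our lower bounds hold for the smallest of these numbers.

**Definition 3.** *Put $\varphi_i=m_i\min\{m_i,\log(2W/m_i)\}$, with $\varphi_i=0$ if $m_i=0$, and let $\Phi(G)=\sum_i\varphi_i$. Node $i$ is $\delta$-*light *if each of its parents has at most $2^{(1-\delta)m_i}$ children.*

Note that $W\le\Phi(G)\le 2W\log n$. Sums in which $m_i$ appears in a denominator extend over the nodes that have parents.

## 3 Upper Bounds

The first bound uses that the instances are Boolean, so that probabilities are rational functions of the exponentiated weights.

**Theorem 1.** *Every graph $G$ satisfies $\mathrm{VCdim}(G)=O(W\log n)$.*

*Proof.* For fixed $x$, the expressions $T_i=\exp(w_i^\top x)$ and $T_i'=\exp(w_i'^\top x)$ are monomials of degree at most $m_i$ in the $2W$ variables $e^{w_{i,j}}$ and $e^{w'_{i,j}}$. The inequality $P(x)\ge Q(x)$ is equivalent to

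$$\prod_iT_i^{x_i}(1+T_i')-\prod_i(T_i')^{x_i}(1+T_i)\ \ge\ 0,$$

and the left-hand side has degree at most $2W$. If $M\ge2W$ points are shattered, Lemma 1 gives $2^M\le2(2eM)^{2W}$. Hence $M=O(W\log(2W))$, and $2W\le n^2$. □

With a margin, $\zeta$ may be replaced by an approximation. This leads to bounds that depend on the individual in-degrees.

**Theorem 2.** *For every graph $G$ and $0<\gamma\le1$,*

$$\text{(a)}\quad\mathrm{VCdim}_\gamma(G)=O\Big(\Phi(G)+W\log\log\frac{8n}{\gamma}\Big),\qquad\text{(b)}\quad\mathrm{VCdim}_\gamma(G)=O\Big(\sum_im_i\log\frac{2W}{\gamma m_i}\Big).$$

*Proof.* Let $S$ be shattered with margin $\gamma$, and assume $|S|=M=\lambda W$ with $\lambda\ge2$. In the $i$th term of (1), replace $\zeta$ by a piecewise polynomial function with $q_i\ge1$ breakpoints, degree at most $r$, and uniform error at most $\varepsilon_i$. If $2\sum_i\varepsilon_i<\gamma$, the modified functions still shatter $S$.

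The points of $S$ have at most $M_i=\min\{M,2^{m_i}\}$ different projections to $P_i$. The pieces into which the numbers $w_i^\top x$, $x\in S$, fall are therefore determined by the signs of $q_iM_i$ affine functions of $w_i$. By Lemma 1 there are at most $2(2eq_iM_i/m_i)^{m_i}$ possibilities, and equally many for $w'_i$. Once all pieces are fixed, the values on $S$ are $M$ polynomials of degree at most $r$ in $2W$ variables. Applying Lemma 1 again and taking logarithms, we get

$$M\le O(W)+2\sum_im_i\log\frac{q_iM_i}{m_i}+2W\log(\lambda r).$$

Since $m_i\log(M_i/m_i)\le\varphi_i+m_i\log\lambda$, the terms involving $\lambda$ on the right amount to at most $4W\log\lambda\le M/2+O(W)$. Thus

$$M=O\Big(\Phi(G)+\sum_im_i\log q_i+W\log r\Big).\tag{3}$$

For (a), let $T=\ln(8n/\gamma)$. Outside $[-T,T]$ we replace $\zeta(z)$ by $z_+$, with error at most $e^{-T}$ by (2). Inside we use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). It states that a function which is analytic and bounded by $B$ in the ellipse with foci $\pm1$ and sum of semi-axes $\rho$ can be approximated on $[-1,1]$ by a polynomial of degree $r$ with error at most $2B\rho^{-r}/(\rho-1)$. For $\rho=1+1/T$, the points $z$ of this ellipse satisfy $|\mathrm{Im}(Tz)|\le1$ and $|\mathrm{Re}(Tz)|\le T+1$. So $\zeta(Tz)$ is analytic there with $B=O(T)$, and degree $r=O(T^2)$ gives error $e^{-T}$. As $2ne^{-T}<\gamma$, we may apply (3) with $q_i=2$.

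For (b), let $\varepsilon_i=\gamma m_i/(4W)$. The function $\zeta(z)-z_+$ is bounded, and monotone on each half-line. It is therefore within $\varepsilon_i$ of a step function with $O(1/\varepsilon_i)$ breakpoints. Now apply (3) with $r=1$. □

## 4 Lower Bounds Based on Unions of Small Sets

We begin with the bound that counts parameters. It is the argument of Nakamura et al. (2005) for $\mathcal N_\sigma$, which works on any graph.

**Lemma 2.** *Every graph $G$ satisfies $\mathrm{VCdim}_1(G)\ge W$.*

*Proof.* For each edge $(j,i)$ take the point with ones exactly at $j$ and $i$. Let $K=n+2$. Put $(w_{i,j},w'_{i,j})=(0,-K)$ if this point is to be positive, and $(-K,0)$ otherwise. At this point, node $j$ contributes zero to (1). Node $i$ contributes a term of the desired sign and of absolute value at least $K-\ln2$. Every other node contributes at most $\ln2$ in absolute value, because its variable is 0 and no weight is positive. □

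In this proof each point is decided by a single node. To do better, we let many nodes share the work on the same points. Section 4.1 provides the tools, Section 4.2 treats complete bipartite graphs, and Section 4.3 contains the main result.

### 4.1 Gated Votes and Unions of Blocks

A node whose own variable is 0 can act as a threshold unit that is switched on and off by one of its parents.

**Definition 4.** *A* gated vote *is a function*

$$f(x)=\sum_{i\in J}\lambda_i\,x_{\pi(i)}\,[L_i(x)\ge0].$$

*Here $J$ is a set of nodes, $\pi(i)\in P_i$ is called the* gate *of $i$, $\lambda_i$ is an integer, and $L_i$ is an affine function of the parent variables of $i$ with integer coefficients. A set $S$ is* shattered by gated votes *if for every labeling $b$ of $S$ there is a gated vote such that all $x\in S$ vanish on $J$ and satisfy $b(x)f(x)\ge1$.*

**Lemma 3.** *If $S$ is shattered by gated votes, then $\mathrm{VCdim}_1(G)\ge|S|$.*

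*Proof.* Let $f$ be a gated vote and $K=n+1$. Multiplying the constant term of $L_i$ by $x_{\pi(i)}$ gives a linear form $\tilde L_i$. As its values are integers,

$$(\tilde L_i(x)+x_{\pi(i)})_+-(\tilde L_i(x))_+=x_{\pi(i)}[L_i(x)\ge0].$$

For $i\in J$, take the coefficient vectors of $K|\lambda_i|\tilde L_i$ and $K|\lambda_i|(\tilde L_i+x_{\pi(i)})$ as $w_i$ and $w_i'$. Use this order if $\lambda_i\ge0$ and the opposite order otherwise. Set all other weights to zero. By (1) and (2), every $x$ that vanishes on $J$ satisfies $|\ln(P(x)/Q(x))-Kf(x)|\le n\ln2\le K-1$. □

Two threshold units can test an equation, since

$$[L=0]=[L\ge0]-[L-1\ge0]\tag{4}$$

for integer $L$. A single coefficient of $L$ can then select one of $A$ disjoint sets, a choice that carries $\log A$ bits. The next lemma gives a condition under which a constant fraction of these bits turns into VC dimension. Call two families of sets *$a$-transversal* if no member of either family covers more than a fraction $1/a$ of a member of the other.

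**Lemma 4.** *Let $a\ge6$ be an integer, $A=2^a$, and $u=A/32$. Let each of $\mathcal B_1,\dots,\mathcal B_u$ be a family of $A$ disjoint subsets of a finite set $Y$, called blocks, of size at least $|Y|/(2A)$. Suppose that any two of the families are equal or $a$-transversal, and that no family occurs more than $a$ times. Then the unions $B_1\cup\dots\cup B_u$ with $B_p\in\mathcal B_p$ shatter a set of at least $Aa/1024$ points.*

*Proof.* Choose the blocks $B_p$ independently and uniformly, and let $U$ be their union. Independently, let $S$ consist of $M=4Aa$ uniform random draws from $Y$. Let $N_p$ be the number of blocks $B\in\mathcal B_p$ with $B\cap S\subseteq U$. We claim that $\mathbb E N_p\le a+2$.

Fix $B\in\mathcal B_p$. For the families $\mathcal B_q$ different from $\mathcal B_p$, the fractions $|B_q\cap B|/|B|$ are independent, lie in $[0,1/a]$, and have mean at most $1/A$ each. By Chernoff's bound, their sum reaches $1/2$ with probability at most $(e/16)^{a/2}\le1/A$. Suppose that it does not, and that $B$ is not among the at most $a$ blocks chosen from copies of $\mathcal B_p$. Then $|B\setminus U|\ge|Y|/(4A)$, so $S$ misses $B\setminus U$ with probability at most $e^{-a}\le1/A$. Summing over $B$ proves the claim.

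The pair $(S,U\cap S)$ determines a list of $N_p$ blocks that contains $B_p$. Writing $H$ for Shannon entropy, Jensen's inequality gives

$$H(B_p\mid S,\,U\cap S)\le\log(a+2)\le a/2.$$

As $H(B_1,\dots,B_u\mid S)=ua$, it follows that $H(U\cap S\mid S)\ge ua/2=M/256$. So the unions induce at least $2^{M/256}$ labelings on some set of at most $M$ points. If their VC dimension were at most $M/4096$, Sauer's lemma would allow at most $(4096e)^{M/4096}<2^{M/256}$ labelings. □

### 4.2 Optimal Bounds for Complete Bipartite Graphs

Let $G_{n,k}$ be the graph with $P_i=\emptyset$ for $i\le k$ and $P_i=\{1,\dots,k\}$ for $i>k$. With full tables it has VC dimension $2^k(n-k+1)$ for $n-k\ge2$ (Nakamura et al., 2005).

**Theorem 3.** *For $1\le k\le n/2$,*

$$\mathrm{VCdim}(G_{n,k})=\Theta\big(nk+\min\{2^k,\ nk\log n\}\big),$$

*and the same holds for $\mathrm{VCdim}_1(G_{n,k})$.*

*Proof.* The functions (1) lie in the span of the $W$ products $x_ix_j$ along edges and the functions of $x_1,\dots,x_k$. This space has dimension at most $nk+2^k$, which bounds the VC dimension. Together with Theorem 1 we obtain the upper bound.

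For the lower bound, Lemma 2 supplies the term $nk$ and allows us to assume $k\ge128$. Let $a$ be the largest power of two not exceeding $\min\{k/4,\log n\}$, so that $a\ge8$. Put

$$A=2^a,\qquad u=A/32,\qquad Y=\{0,\dots,2A-1\}\times\{0,\dots,a-1\}.$$

For an integer slope $0\le s<A/a$, consider the $A$ blocks

$$\{(y_1,y_2)\in Y\mid y_1-sy_2=v\},\qquad v=0,\dots,A-1.$$

Each has $a=|Y|/(2A)$ points, and blocks of different slopes share at most one point. Choose slopes $s_1,\dots,s_u$, none more than $a$ times. Lemma 4 yields a set $S_0\subseteq Y$ of at least $Aa/1024$ points that is shattered by the unions.

Of the $k$ parent variables, one is fixed to 1 and serves as the gate of all other nodes. A further $\log(2Aa)$ variables hold $y\in Y$ in binary. There remain $k'\ge k/2$ variables. On these we take a code of minimum distance 3 with at least $2^{k'}/(2k')$ words, such as a shortened Hamming code. We assign $2u$ nodes to each codeword, as far as the supply of $n-k-1$ nodes lasts, and keep one node for a constant term. The number of codewords served is at least $\min\{2^{k'}/(2k'),\,n/A\}$.

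Let $S$ consist of one point for each served codeword $c$, each $j\le k'$, and each $y\in S_0$. The point holds $y$ and the word $c$ with bit $j$ flipped, and it has $x_i=0$ for $i>k$. Given a labeling, choose for each $c$ and $j$ numbers $v_{c,j,1},\dots,v_{c,j,u}$ that describe a union inducing the required labels on $S_0$. Let $\xi_{c,j}$ be the affine function indicating that bit $j$ differs from $c_j$, and put

$$L_{c,p}=8A\Big(\sum_j\xi_{c,j}-1\Big)+y_1-s_py_2-\sum_jv_{c,j,p}\,\xi_{c,j}.$$

At the point $(c,j,y)$, this equals $y_1-s_py_2-v_{c,j,p}$. At a point of another codeword, $d=\sum_j\xi_{c,j}$ is at least 2, and so $L_{c,p}\ge8A(d-1)-A-Ad>0$. By (4), the function $-1+2\sum_{c,p}[L_{c,p}=0]$ agrees on $S$ with a gated vote, and it realizes the labeling.

Since $2^{k'}\cdot2Aa=2^{k-1}$, we have $|S|=\Omega(\min\{2^k,nka\})$. If $k\ge\log n$, then $a\ge(\log n)/8$. Otherwise $2^k\le n$, and the minimum is $2^k$. In both cases Lemma 3 completes the proof. □

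Thus the VC dimension is proportional to the number of edges up to $k=\log n+\log\log n$. From $k=\log n+2\log\log n$ on, it is larger by a factor of order $\log n$.

### 4.3 A General Lower Bound

The preceding proof uses that all nodes have the same parents. In general, two nodes may have no parent in common, and then (4) does not apply directly. We remove this obstacle first and then show how to keep different groups of nodes from disturbing each other.

#### 4.3.1 Units with Arbitrary Sets of Inputs

We color the variables at random and use only points that are constant on each color. Two units can then compute the same function of their common colors.

**Lemma 5.** *Let $Q_1,\dots,Q_g$ be sets of at least $m$ Boolean variables each, where $320\le g\le2^{m/1024}$. There is a set $S$ of at least $2^{-19}gm\log g$ assignments with the following property. For every labeling $b$ of $S$ there are integers $\lambda_i$ and affine functions $L_i$ of the variables in $Q_i$, with integer coefficients, such that*

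$$b(x)\sum_{i=1}^g\lambda_i[L_i(x)\ge0]\ \ge\ 1\qquad\text{for all }x\in S.$$

*Proof.* We may assume $|Q_i|=m$. Keep one index for the constant term $-1$ and form $\lfloor(g-1)/2\rfloor$ disjoint pairs from the others. Give each variable one of $m$ colors, independently and uniformly. Call $\lfloor m/2\rfloor$ of the colors *selectors* and the others *positions*. A pair *sees* a color if it occurs in both of its sets.

A given pair sees a given color with probability at least $1-2/e$. So the expected number of selectors it sees is at least $m/8$, and likewise for positions. Each of these two numbers depends on the colors of at most $2m$ variables and changes by at most 1 if one of them is recolored. It is therefore below $m/16$ with probability at most $e^{-m/256}\le1/4$. Hence we can fix a coloring and $g'=\lceil g/5\rceil$ pairs, each of which sees at least $m/16$ colors of either kind. The remaining pairs are discarded.

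Let $A=2^a$ satisfy $g'<A\le2g'$, and let $u=A/32$. Then $6\le a\le\log g$, and so $64a\le m/16$.

For each pair $p$ we choose a set $T_p$ of $a$ positions that it sees, such that any two of these sets share fewer than $a/2$ elements. This can be done greedily. A random choice has $a/2$ or more elements in a given earlier set with probability at most $2^a\cdot64^{-a/2}=4^{-a}$, and there are fewer than $2^a$ earlier sets.

Let $Y$ be the set of Boolean assignments to the positions. For $y\in Y$, let $h_p(y)\in\{0,\dots,A-1\}$ be the number whose binary digits are the bits of $y$ on $T_p$. The level sets of $h_p$ form a family of $A$ blocks of size $|Y|/A$. A block of one pair covers at most a fraction $2^{-a/2}\le1/a$ of a block of another. So the families are $a$-transversal.

There are at least $g'm/16$ incidences between pairs and the selectors they see. The selectors seen by fewer than $u\le g'/16$ pairs account for at most $g'm/32$ of them. Thus at least $m/32$ selectors are seen by $u$ or more pairs. For each such selector $j$, *employ* $u$ of these pairs, and let $S_j\subseteq Y$ be the shattered set that Lemma 4 provides for their families.

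For $y\in S_j$, the point $(j,y)$ assigns 1 to the variables of color $j$, assigns 0 to those of all other selectors, and follows $y$ on the positions. Let $S$ be the set of these points. Given a labeling, choose for each $j$ values $v_{p,j}$ such that the union of the blocks $\{h_p=v_{p,j}\}$ of the employed pairs induces the required labels on $S_j$. With $z_j$ denoting the common value of the variables of color $j$, put

$$L_p=1+h_p(y)-\sum_{j:\ p\text{ is employed for }j}(v_{p,j}+1)\,z_j.$$

Each member of pair $p$ can express $L_p$ on $S$ by its own variables. At the point $(j,y)$, we have $L_p=h_p(y)-v_{p,j}$ if $p$ is employed for $j$, and $L_p\ge1$ otherwise. By (4), the function $-1+2\sum_p[L_p=0]$ has the required form and realizes the labeling. In particular, the points $(j,y)$ are distinct. Finally, $A>g/5$ and $a\ge(\log g)/2$ give

$$|S|\ \ge\ \frac m{32}\cdot\frac{Aa}{1024}\ \ge\ 2^{-19}gm\log g.\qquad\square$$

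#### 4.3.2 Combining the Contributions

We now divide the nodes into teams to which Lemma 5 applies. Gates separate most teams from each other. Teams that have to share gates are separated by random addresses, and this is where lightness is needed.

**Theorem 4.** *For every $\delta>0$ there is $c_\delta>0$ such that every graph $G$ satisfies*

$$\mathrm{VCdim}_1(G)\ \ge\ c_\delta\sum_{i\text{ is }\delta\text{-light}}\varphi_i.$$

*Proof.* Decreasing $\delta$ only enlarges the set of light nodes, so we may assume $\delta\le1/2$. Put $\eta=\delta^2/8$. Implied constants may depend on $\delta$, and $C$ is a sufficiently large constant depending on $\delta$.

*Step 1: Degree classes.* For $s\ge0$ let $\mu_s=(1+\delta)^s$. Let $I_s$ be the set of $\delta$-light nodes with $\mu_s\le m_i<\mu_{s+1}$, and let $g_s=|I_s|$. Call $s$ *relevant* if

$$\mu_s\ge C\qquad\text{and}\qquad g_s\ge\max\{C,\sqrt{W/\mu_s}\}.$$

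The other classes contribute $O(W)$ to the sum in the theorem. Indeed, $\mu_s<C$ implies $\varphi_i\le2Cm_i$. A nonempty class that violates the second condition has $\mu_s\le W$ and contributes at most $2C\sqrt{W\mu_s}\log(2W/\mu_s)$. These terms sum to $O(W)$ because $\mu_s$ grows geometrically.

For relevant $s$ we have $\log(2W/\mu_s)\le3\log g_s$. So class $s$ contributes at most $6\psi_s$, where

$$\psi_s=g_s\,\mu_s\min\{\mu_s,\log g_s\}.$$

By Lemmas 2 and 3, it suffices to shatter $\Omega(\sum_s\psi_s)$ points by gated votes, with the sum taken over the relevant classes.

*Step 2: Roles.* Independently, make each node an *address* with probability $1-3\eta$, an *input* with probability $\eta$, and a *gate of class $s$* with probability $\eta/(2s^2)$ for $s\ge1$. With the remaining probability, which is at least $\eta$, the node is *silent*.

A node of a relevant class $I_s$ is *usable* if it is silent and its parents include at least $(1-4\eta)\mu_s$ addresses, at least $\eta\mu_s/2$ inputs, and a gate of class $s$. By the law of large numbers and because $\mu_s/s^2\to\infty$, the conditions on the parents hold with probability at least $1/2$ when $C$ is large. They are independent of the role of the node itself. So each node of $I_s$ is usable with probability at least $\eta/2$, and with probability at least $\eta/4$ the class has $\eta g_s/4$ or more usable nodes.

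We can therefore fix roles such that the classes with this many usable nodes carry at least a fraction $\eta/4$ of $\sum_s\psi_s$. Only these classes are used from now on.

*Step 3: Clusters and teams.* Consider one such class. Write $\mu=\mu_s$, and let $g$ be the number of its usable nodes. For large $C$ we have $g\ge\sqrt{g_s}$. Each usable node $i$ picks a parent $\pi(i)$ that is a gate of class $s$. By lightness, one gate is picked by at most

$$Z=2^{(1-\delta)(1+\delta)\mu}=2^{(1-8\eta)\mu}$$

nodes. Merging the sets of nodes with equal gates greedily, we obtain *clusters* of size between $\min\{g,Z\}$ and $3Z$. Different clusters use different gates, whether or not they belong to the same class.

Let $m=\lceil\eta\mu/2\rceil$ and $Z'=\lfloor2^{m/1024}\rfloor\le Z$. Split each cluster into *teams* of size between $\min\{g,Z'/3\}$ and $Z'$. For large $C$, every team $t$ has at least 320 members, and

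$$\log|t|=\Omega(\min\{\mu,\log g_s\}).\tag{5}$$

*Step 4: Addresses.* Give each team $t$ an independent uniform assignment $\alpha_t$ to the address variables. Call $t$ *clean* if, for every node $i$ in another team $t'$ of the same cluster, $\alpha_t$ and $\alpha_{t'}$ differ on some parent of $i$. A team fails to be clean with probability at most

$$3Z\cdot2^{-(1-4\eta)\mu}=3\cdot2^{-4\eta\mu}\le1/2.$$

Fix addresses such that, in each class, the clean teams contain at least half of the usable nodes.

*Step 5: The shattered set.* Apply Lemma 5 to each clean team $t$, taking for $Q_i$ the inputs among the parents of $i$. Extend each resulting assignment to a point of $\{0,1\}^n$ by setting the addresses to $\alpha_t$, the gates picked in the cluster of $t$ to 1, and all remaining variables to 0. Let $S$ be the set of all these points, over all clean teams of all classes. They vanish on the silent nodes.

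Given a labeling of $S$, Lemma 5 provides $\lambda_i$ and $L_i$ for the members $i$ of each clean team $t$. Let $D_i(x)$ be the number of addresses among the parents of $i$ on which $x$ differs from $\alpha_t$. This is an affine function. With an integer $B>0$ exceeding all values of all $L_i$, form the gated vote

$$f(x)=\sum_i\lambda_i\,x_{\pi(i)}\,[L_i(x)-B\,D_i(x)\ge0].$$

Consider a point of team $t$. A node of another cluster contributes nothing, since its gate is 0. A node of another team in the same cluster contributes nothing, since $t$ is clean and hence $D_i\ge1$. The nodes of $t$ have gate 1 and $D_i=0$, so they produce the required label.

Thus $S$ is shattered by gated votes. By Lemma 5 and (5), class $s$ provides at least $\sum_t2^{-19}|t|\,m\log|t|=\Omega(\psi_s)$ of its points. □

The theorem is false for $\delta=0$. For $n=2^k+k$, all nodes of $G_{n,k}$ are 0-light and $\Phi(G_{n,k})=\Theta(nk^2)$, whereas Theorem 3 gives VC dimension $\Theta(nk)$.

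## 5 Tight Bounds for Classes of Networks

We now combine the bounds. For graphs with polynomially large average degree, no further information about the structure is needed.

**Corollary 1.** *Fix $\varepsilon>0$. Every graph with $W\ge n^{1+\varepsilon}$ satisfies $\mathrm{VCdim}(G)=\Theta(W\log n)$. In particular, the logistic autoregressive network $\mathcal N_\sigma$ has VC dimension $\Theta(n^2\log n)$.*

*Proof.* The nodes with $m_i\ge n^\varepsilon/2$ receive at least half of the edges. For large $n$ they are $\frac12$-light and satisfy $\varphi_i\ge\varepsilon m_i\log n$, because $2W/m_i\ge n^\varepsilon$. Apply Theorems 1 and 4, and Lemma 2 for bounded $n$. □

The next statement covers the logistic Markov chain of order $k\le n/2$, where the parents of a node are its $k$ immediate predecessors, as far as they exist.

**Corollary 2.** *Suppose that all in-degrees and out-degrees of $G$ are at most $k$, and that at least half of the nodes have $k$ parents. Then*

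$$\mathrm{VCdim}(G)\ \ge\ \mathrm{VCdim}_1(G)=\Omega(nk\min\{k,\log n\}).$$

*This is the exact order of $\mathrm{VCdim}(G)$ if $k\ge\log n$, and of $\mathrm{VCdim}_1(G)$ if $k\ge\log\log n$.*

*Proof.* We have $nk/2\le W\le nk$. For $k<4$ the lower bound follows from Lemma 2. Otherwise the nodes with $k$ parents are $\frac12$-light and have $\varphi_i\ge k\min\{k,\log n\}$, so Theorem 4 applies. The upper bounds follow from Theorems 1 and 2(a), since $\Phi(G)\le W\min\{k,2\log n\}$. □

For irregular graphs, the cost per edge is an entropy. Let $h(G)=\sum_i(m_i/W)\log(W/m_i)$ be the entropy of the endpoint of a uniformly chosen edge.

**Corollary 3.** *Fix $0<\delta\le1$. If every node has either no parents or at least $(1+\delta)\log n$ parents, then*

$$\mathrm{VCdim}_1(G)=\Theta\big(W(1+h(G))\big).$$

*Proof.* All nodes are $(\delta/2)$-light. As $2W\le n^2$, we have $\varphi_i\ge\frac12m_i\log(2W/m_i)$. Apply Theorems 2(b) and 4. □

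The dimension is far from additive even when networks are merely placed side by side. A single node with $m$ parents has $\mathrm{VCdim}_1=\Theta(m)$ by Lemma 2 and Theorem 2(b). By Theorem 4, the disjoint union of $2^m$ copies of this graph has $\mathrm{VCdim}_1=\Omega(2^mm^2)$.

Finally, consider a network of linear threshold units with Boolean inputs, one hidden layer, and one output unit that reads all hidden units. All weights and thresholds are adjustable. Here the bounds match without any margin.

**Corollary 4.** *Fix $\delta>0$. Let $G$ be the bipartite graph of connections from the inputs to the hidden units of such a network. If every hidden unit has at least one input and is $\delta$-light, then the network has VC dimension $\Theta(\Phi(G))$. In particular, with $d$ inputs fully connected to $d$ hidden units, the VC dimension is $\Theta(d^2\log d)$.*

*Proof.* On Boolean inputs, $x_{\pi(i)}[L_i(x)\ge0]$ is a linear threshold function. So the network computes the sign of every gated vote, and Steps 2 to 5 of the proof of Theorem 4 apply unchanged.

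It remains to replace Lemma 2, that is, to shatter $\Omega(W)$ points. Color the inputs red and blue independently and uniformly. Let each hidden unit that has a red input pick one of them as its gate. For a fixed gate, let $i_1,\dots,i_g$ be the units that picked it. We treat three cases, using the degree classes of Step 1.

For units in relevant classes, the construction above already shatters a set whose size is at least a constant times their total number of edges.

For units with $m_i\le2C$, lightness bounds the number of units that share an input by a constant. So a constant fraction of them have pairwise distinct gates in expectation, and these units shatter the unit vectors of their gates. The number of these vectors is at least a constant times the total number of edges of such units.

For the remaining classes we have $g_s\le C\sqrt{W/\mu_s}$. Those with $\mu_s\le\beta W$ have $O(\sqrt\beta\,W)$ edges in total, which is at most $W/2$ for a small constant $\beta$. If there is a class with $\mu_s>\beta W$, then one of its units alone shatters $\beta W$ points. Otherwise the first two cases account for at least half of the edges. This proves the lower bound.

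For the upper bound, let $M=\lambda W\ge2W$ points be shattered, and let $M_i=\min\{M,2^{m_i}\}$. By Lemma 1, hidden unit $i$ has at most $2(2eM_i/m_i)^{2m_i}$ behaviors on them. Given these, the output unit has at most $2(eM/W)^{2W}$ behaviors, as it has at most $2W$ parameters. Taking logarithms as in the proof of Theorem 2 gives $M\le2\Phi(G)+4W\log\lambda+O(W)$, and hence $M=O(\Phi(G))$. □

## 6 Conclusions and Open Problems

For Bayesian networks with tables, the VC dimension can be read off the number of parameters. We have shown that logistic networks behave differently. On every graph with at least $n^{1+\varepsilon}$ edges, each weight contributes order $\log n$. On sparser graphs, the weights of a light node with $m$ parents contribute at least order $\min\{m,\log(2W/m)\}$ each. The effect can disappear when about $2^m$ nodes share the same $m$ parents. It is caused by the normalizing terms in (1) alone: without them, the log-likelihood ratios would lie in a vector space of dimension $W$.

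Some questions remain. First, we have not proved that $\mathrm{VCdim}(G)=O(\Phi(G))$ for all graphs. Theorem 2 needs a margin, and we do not know whether arbitrarily close ties between $P$ and $Q$ can be exploited. Two concrete cases are a single node with $m$ parents, where our bounds are $m$ and $O(m\log m)$, and Markov chains of order $k=o(\log n)$. Second, for nodes that are not light, Theorem 3 treats only the case of identical parent sets, and a formula for arbitrary overlaps would be desirable. Finally, we have made no effort to optimize constants, and the leading constant in Corollary 1 is unknown.
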